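# A Short Proof of the G-Null Paradox for Normal and Logistic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Robins and Wasserman (1997) studied a two-stage trial with continuous doses, analyzed with a normal linear model for the outcome and a logistic model for a binary covariate. They showed that, under linear faithfulness, a true hypothesis of no treatment effect is rejected with probability tending to one. We prove their theorem by following a single least squares coefficient. The proof has no case analysis and uses no property of the logistic fit. It also bounds the likelihood ratio statistic from below by the sample size times a squared sample partial correlation.

## 1 INTRODUCTION

A distribution that factors according to a directed acyclic graph (DAG) is usually modeled one factor at a time. When treatment is given in stages, the resulting model may be unable to fit the data without also implying a treatment effect. This is known as the g-null paradox. It goes back to Robins (1986) and is made precise in Theorem 2 of Robins and Wasserman (1997), hereafter RW.

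RW take the probability limits of two possibly misspecified fits, one normal and one logistic. They split the null parameter set into two components and exclude each by its own covariance argument. The same two cases appear in McGrath, Young and Hernán (2022, Sec. 3), Evans and Didelez (2024, Example R2) and Ding (2023, Problem 29.1).

Our argument is the following. Under the null hypothesis the coefficient of the first dose must be zero, because a bounded function cannot cancel a nonconstant linear one. Its estimate has a nonzero limit, because the regression conditions on a collider.

The collider observation is not ours. RW (Sec. 1.2) use the same conditional dependence to discredit the naive regression test. Bonvini et al. (2021, Sec. 4.2) use it to explain the paradox in a model whose covariate does not depend on treatment. The closest account is Example 5 of Bong, Ventura and Wasserman (2026), which gives this explanation informally for the present models. That account refers to Robins (1986) and RW for the nonzero limit, and it does not consider whether the covariate term could cancel the dose term. The question matters, since in the jointly normal model the cancellation is exact (Bates et al., 2022, Sec. 3.1). Our contribution is a complete proof along this route, including the final step to rejection by a specified test.

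### 1.1 The Trial

Each subject receives a continuous dose $A_0$, has a binary covariate $L$ recorded, receives a second continuous dose $A_1$, and has a continuous outcome $Y$ measured. Health status $U$ is hidden. We observe $n$ independent copies of $V=(A_0,L,A_1,Y)$ and write $W=(U,V)$.

When neither dose affects $Y$, the causal graph $G$ (DAG 1b of RW) has the arrows

$$A_0\to L,\qquad A_0\to A_1,\qquad L\to A_1,\qquad U\to L,\qquad U\to Y,$$

so that

$$f(w)=f(u)\,f(a_0)\,f(\ell\mid a_0,u)\,f(a_1\mid a_0,\ell)\,f(y\mid u).\tag{1}$$

The law of $W$ is *faithful* to $G$ if its conditional independences are exactly the d-separations of $G$. It is *linearly faithful* if its vanishing partial correlations are exactly those d-separations. The latter definition presupposes that the partial correlations exist. In particular, $V$ then has a finite, nonsingular covariance matrix.

### 1.2 The Null Hypothesis

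In terms of the observed variables, the hypothesis of no treatment effect is

$$f(y\mid a_0,\ell,a_1)=f(y\mid a_0,\ell),\tag{2}$$

$$\sum_{\ell=0}^1 f(y\mid a_0,\ell)\,f(\ell\mid a_0)\quad\text{is the same for all doses } a_0.\tag{3}$$

Both statements follow from (1). The factor $f(a_1\mid a_0,\ell)$ cancels from the conditional density of $Y$, which gives (2). The sum in (3) is $f(y\mid a_0)$, and (1) makes $Y$ independent of $A_0$.

### 1.3 The Models and the Paradox

The analyst adopts the models

$$Y\mid a_0,\ell,a_1\ \sim\ N(\theta_0+\theta_1a_0+\theta_2\ell+\theta_3a_1,\ \sigma^2),\tag{4}$$

$$\Pr(L=1\mid a_0)=\operatorname{expit}(\gamma_0+\gamma_1a_0),\tag{5}$$

where $\operatorname{expit}(b)=e^b/(1+e^b)$. The g-computation formula for the mean outcome at doses $(a_0,a_1)$ is then

$$I(a_0,a_1;\theta,\gamma)=\theta_0+\theta_1a_0+\theta_3a_1+\theta_2\operatorname{expit}(\gamma_0+\gamma_1a_0).\tag{6}$$

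Let $H$ be the set of parameter values satisfying (2)–(3). On $H$, (2) gives $\theta_3=0$, and $I$ is the mean of the density in (3). Hence $I$ does not depend on the doses.

RW do not name a test statistic. Their criterion for rejection in large samples is that $I$, evaluated at the limit of the maximum likelihood estimator $(\hat\theta,\hat\gamma)$, depends on the doses. Part (a) of the theorem below establishes this criterion, whatever the limit of $\hat\gamma$ may be. Part (b) proves rejection outright for the likelihood ratio statistic

$$\Lambda_n=2\Big\{\sup\mathcal L-\sup_H\mathcal L\Big\},$$

where $\mathcal L$ is the log likelihood of (4)–(5). We also recover RW's companion lemma, which is not used in proving the theorem.

**Lemma 1 (RW, Lemma 1).** *If (1) holds and the law of $W$ is faithful or linearly faithful to $G$, then (4) and (5) cannot both be correctly specified.*

**Theorem 1 (RW, Theorem 2).** *Suppose that (1) holds, that the law of $W$ is linearly faithful to $G$, and that (4)–(5) are fitted by maximum likelihood. Then the true hypothesis (2)–(3) is rejected with probability tending to one, in both of the following senses.*

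*(a) The estimator $\hat\theta$ converges almost surely to a limit $\theta^*$, and $I(a_0,a_1;\theta^*,\gamma)$ depends on $a_0$ for every $\gamma\in\mathbb R^2$.*

*(b) $\Pr(\Lambda_n>c_n)\to1$ for any critical values with $c_n/n\to0$ in probability, and in particular for any fixed critical value.*

## 2 THE PROOF

We first recall the partial regression identities of Frisch and Waugh (1933). Let $\tilde Y$ and $\tilde A$ be the residuals of $Y$ and $A_0$ after linear projection on $(1,L,A_1)$. Their correlation $r$ is, by definition, the partial correlation of $Y$ and $A_0$ given $(L,A_1)$. Adding $A_0$ to the regressors adds the single orthogonal direction $\tilde A$. Therefore the coefficient of $A_0$ in the projection of $Y$ on $(1,A_0,L,A_1)$ is

$$\theta_1^*=\frac{E[\tilde Y\tilde A]}{E[\tilde A^2]}=r\,\frac{\operatorname{sd}(\tilde Y)}{\operatorname{sd}(\tilde A)},\tag{7}$$

and adding $A_0$ multiplies the residual mean square by $1-r^2$. The same holds in the sample, with the sample partial correlation $\hat r$ in place of $r$.

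Under (4), $\hat\theta$ is the least squares estimator. Almost surely the sample covariance matrix of $V$ is nonsingular for all large $n$, and then $\hat\theta$ and $\hat r$ are continuous functions of the first two sample moments. By the strong law, they converge to the projection coefficients $\theta^*$ and to $r$.

**Proof of Theorem 1.**

*Step 1: if $I$ does not depend on $a_0$, then $\theta_1=0$.* The function (6) is real analytic in $a_0$. If it is constant on the uncountable set of possible doses, it is constant on $\mathbb R$. Its last term is bounded, so $\theta_1a_0$ is bounded on $\mathbb R$, and $\theta_1=0$.

*Step 2: $\theta_1^*\neq0$.* The path $A_0\to L\leftarrow U\to Y$ is open given $(L,A_1)$, since its collider $L$ is conditioned on and $U$ is not. Linear faithfulness gives $r\ne0$, and (7) gives $\theta_1^*\ne0$. Together with Step 1, this proves (a).

*Step 3: the likelihood ratio.* Write $\mathcal L=\mathcal L_Y(\theta,\sigma^2)+\mathcal L_L(\gamma)$. By Step 1, $H\subseteq\{\theta_1=0\}$, so

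$$\sup_H\mathcal L\le\sup_{\theta_1=0}\mathcal L_Y+\sup\mathcal L_L .$$

The term $\sup\mathcal L_L$ is finite because $\mathcal L_L\le0$, and it cancels when we subtract from $\sup\mathcal L$. What remains is the normal likelihood ratio statistic for dropping $A_0$. If $S$ and $S_0$ are the residual sums of squares with and without $A_0$, then

$$\Lambda_n\ \ge\ n\log\frac{S_0}{S}\ =\ -n\log(1-\hat r^2)\ \ge\ n\hat r^2.\tag{8}$$

Since $\hat r^2\to r^2>0$ almost surely, (b) follows. ∎

**Proof of Lemma 1.** Suppose both models are correct. Since (2)–(3) hold, Step 1 gives $\theta_1=0$. Exceptional null sets cause no difficulty, because a set of doses of probability one is still uncountable. By (4), $Y$ is then independent of $A_0$ given $(L,A_1)$, which contradicts faithfulness by the open path of Step 2. Under linear faithfulness, correctness of (4) gives $\theta_1^*=\theta_1=0$, which contradicts Step 2 directly. ∎

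**Remark 1.** Steps 1 and 2 replace the whole of RW's proof. Three of its ingredients are no longer needed: the two-component description of the null set, the limit of the misspecified logistic estimator, and the equivalence between a zero limiting logistic slope and $\operatorname{cov}(A_0,L)=0$. Linear faithfulness is applied once rather than twice. The conclusion of Step 1 is one part of RW's description of the null set, which they state without proof.

**Remark 2.** Tests based on confidence regions fail for the same reason. Suppose the $\theta_1$-coordinates of a region all lie within $o_P(1)$ of $\hat\theta_1$, as they do for the usual Wald ellipsoid. With probability tending to one, the region misses $\{\theta_1=0\}$ and hence misses $H$.

## 3 DISCRETE DOSES AND OTHER COVARIATE MODELS

The logistic form and the continuity of $A_0$ entered only in Step 1. With a binary dose that step fails, because the two terms of (6) involving $a_0$ can cancel (McGrath et al., 2022, App. A). However, (2)–(3) restrict the whole outcome distribution, and this is enough to preserve part (b). We use the standard deconvolution argument for location mixtures (see Teicher, 1961).

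**Theorem 2.** *Suppose that (1) holds and that the law of $W$ is linearly faithful to $G$. Let each dose range over any set of at least two real values, with (2)–(3) imposed at every pair of doses. Keep (4), and replace (5) by any model $\Pr(L=1\mid a_0)=p(a_0;\gamma)\in(0,1)$, with $\gamma$ variation-independent of $(\theta,\sigma^2)$. Then part (b) of Theorem 1 holds.*

**Proof.** Take a parameter value satisfying (2)–(3). By (2), $\theta_3=0$. The density in (3) is then that of

$$\theta_0+\theta_1a_0+\theta_2B+\sigma\varepsilon,$$

where $B$ is Bernoulli with mean $p(a_0;\gamma)$ and $\varepsilon$ is an independent standard normal variable. The characteristic function of $\theta_0+\sigma\varepsilon$ has no zeros. Dividing by it shows that the law of $\theta_1a_0+\theta_2B$ is the same for all $a_0$. The smallest atom of this law is $\theta_1a_0+\min(0,\theta_2)$, so $\theta_1=0$. Thus $H\subseteq\{\theta_1=0\}$, and the arguments for $r\neq0$ and for (8) apply unchanged. ∎
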